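# Technical Note: Virtual Valuations for Multi-Product Pricing Under the Generalized Extreme Value Models

Claude

*Autonomous unpublished manuscript*

We ask whether a seller who prices optimally against a generalized extreme value (GEV) model is herself a random utility maximizer. That is, we look for one random vector of *virtual valuations* such that, for all nonnegative unit costs, her optimal profit is the expected surplus of a buyer who has these valuations and pays these costs. Such a vector exists under every GEV model with a common price sensitivity, and we give it explicitly. When the generating function separates over blocks of products, each with its own sensitivity, we give a scalar condition that is necessary and sufficient for all models with given block sensitivities and attractions to have virtual valuations. Without this condition, separable models have them up to a factor of two, which is tight. For separable models with virtual valuations, dynamic pricing with limited inventories is exactly an online allocation problem with observed values. With product-level inventories and a common sensitivity in each period, this yields a policy that earns at least $0.678-\eta$ times the optimal revenue, for any $\eta>0$, under time-varying GEV demand. The policy uses polynomially many samples, a known online matching algorithm, and one static convex program per period.

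*Key words:* generalized extreme value models, virtual valuations, dynamic pricing, online matching

## 1. Introduction

A seller who prices optimally turns a vector $\boldsymbol c$ of unit costs into expected sales and an expected profit $\Pi(\boldsymbol c)$. The costs may be wholesale prices or the opportunity costs of scarce inventory. With one product, her response has a classical description: $\Pi(c)=\mathbb E(\Phi-c)^+$, where $\Phi$ is the customer's virtual valuation (Myerson 1981, Bulow and Roberts 1989). She earns what she would earn if she could observe $\Phi$ and collect it. This identity turns single-product pricing problems into selection problems.

Zhang et al. (2018) compute $\Pi$ for many products under the GEV models. They also show that, with a common price sensitivity, raising the cost of one product lowers the optimal prices of the others. A higher cost can therefore bring a new customer into the market, which seems to rule out a similar description. We ask whether there is nevertheless a random vector $\boldsymbol\Phi\in\mathbb R^n_+$, not depending on $\boldsymbol c$, such that

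$$\Pi(\boldsymbol c)=\mathbb E\Big[\max_{i}\,(\Phi_i-c_i)^+\Big]\qquad\forall\,\boldsymbol c\in\mathbb R^n_+. \tag{1}$$

If so, we say that the model *has virtual valuations* $\boldsymbol\Phi$.

**Our Contributions:** Every GEV model with a common price sensitivity has virtual valuations. They are obtained from the customer's valuations by subtracting one independent shock, whose law depends only on the sensitivity; see Theorem 3.1.

Our main result concerns separable models, in which blocks of products have different sensitivities. We characterize the block sensitivities and attractions for which all such models have virtual valuations; see Theorem 3.2. With two sensitivity levels in the ratio $\kappa>1$, the condition is

$$(\kappa-1)\,e^{\kappa}\,\gamma^+\le 1,$$

where $\gamma^+$ is the total attraction of the more sensitive products. The condition involves neither the number of products nor the correlations within the blocks. For arbitrary separable models, (1) holds up to a factor of two, and no smaller factor suffices; see Proposition 3.5.

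We then consider inventories. For separable models with virtual valuations, pricing under limits on expected sales is a selection problem, and dynamic pricing under hard resource constraints is an online allocation problem; see Theorems 4.1 and 4.2. The second equivalence gives an upper bound on revenue that is never weaker than the fluid bound. With product-level inventories and a common sensitivity in each period, it also carries approximation guarantees from online matching to pricing; see Theorem 4.3. The resulting ratio is $0.678-\eta$. For arbitrary inventories and time-varying demand, the best earlier ratio that we know is $1/2$.

**Literature Review:** Dong et al. (2009) and Li and Huh (2011) derive optimal markups under the multinomial and nested logit models. Zhang et al. (2018) extend these formulas to the GEV family, and we start from their result. Their proofs use only the first two orders of derivatives of the generating function, whereas our characterization uses the sign conditions of all orders. We use the criterion of Armstrong and Vickers (2015), who identify discrete choice demand through the requirement that the no-purchase probability be a distribution function. Theorem 3.1 rests on an integral formula for the Lambert-W function given by Kalugin et al. (2011).

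Several papers extend virtual valuations beyond one product. Those of Cai et al. (2012) depend on the whole optimization instance. Alaei et al. (2013), Haghpanah and Hartline (2014), and Ma (2019) give constructions for a cost or constraint on serving the customer that is common to all products. The marginal revenue transformation of Fiig et al. (2010) plays a similar role for fares that share a resource. We are not aware of an earlier result of the form (1) for substitutable products whose costs vary separately, as they do when each product has its own inventory.

For buyers with one private value, Chawla et al. (2010) and Correa et al. (2019) establish the equivalence of sequential pricing and online selection. For buyers who choose among products, the reduction of Chawla et al. (2010) loses a constant factor. Dynamic pricing of substitutes is studied by Gallego and van Ryzin (1997), Dong et al. (2009), and recently Su et al. (2026). Under time-varying demand, guarantees based on fluid relaxations improve with inventory but equal $1/2$ at unit inventories (Alaei 2014, Ma et al. 2021). For online matching with observed values, Papadimitriou et al. (2021) pass $1/2$ by comparing with the optimal online policy, and Braverman et al. (2025) reach $0.678$. We use the latter algorithm as a black box.

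**Organization:** Section 2 describes the models. Section 3 determines when virtual valuations exist. Section 4 applies them to constrained pricing, and Section 5 concludes.

## 2. Generalized Extreme Value Models

Let $N=\{1,\dots,n\}$ be the set of products. We write $\boldsymbol 1$ for the vector of ones, $\boldsymbol e_i$ for a unit vector, and $\partial_B$ for the derivative taken once in each coordinate in $B$.

A *generating function* $G:\mathbb R^n_+\to\mathbb R_+$ is continuous, homogeneous of degree one, and unbounded in each coordinate. On the positive orthant it is smooth, with $\partial_iG>0$ and $(-1)^{|B|-1}\partial_BG\ge0$ for all nonempty $B\subseteq N$.

At prices $\boldsymbol p$, product $i$ has utility $\alpha_i-\beta_ip_i+\epsilon_i$, where $\beta_i>0$, and leaving has utility $\epsilon_0$. The vector $\boldsymbol\epsilon$ has the distribution function $\exp(-e^{-y_0}-G(e^{-y_1},\dots,e^{-y_n}))$. With $Y_i(p_i)=e^{\alpha_i-\beta_ip_i}$, the choice probabilities are (McFadden 1978)

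$$\Theta_i(\boldsymbol p)=\frac{Y_i(p_i)\,\partial_iG(\boldsymbol Y(\boldsymbol p))}{1+G(\boldsymbol Y(\boldsymbol p))},\qquad \Theta_0(\boldsymbol p)=\frac1{1+G(\boldsymbol Y(\boldsymbol p))}. \tag{2}$$

The customer's valuations are $v_i=(\alpha_i+\epsilon_i-\epsilon_0)/\beta_i$, so $\Pr\{\boldsymbol v\le\boldsymbol p\}=\Theta_0(\boldsymbol p)$. The optimal profit is

$$\Pi(\boldsymbol c)=\sup_{\boldsymbol p}\sum_{i\in N}(p_i-c_i)\,\Theta_i(\boldsymbol p).$$

A model is *separable* if $N$ is partitioned into blocks $N^1,\dots,N^m$ such that $G(\boldsymbol Y)=\sum_kG^k(\boldsymbol Y^k)$ for generating functions $G^k$, and $\beta_i=b_k$ for all $i\in N^k$. One block gives an arbitrary GEV model with a common sensitivity. Taking $G^k(\boldsymbol Y^k)=\sum_{i\in N^k}Y_i$ gives the multinomial logit model. The *attraction* of block $k$ is $\gamma_k=G^k(\boldsymbol Y^k(\boldsymbol 0))$.

For $\boldsymbol x\in\mathbb R^m_+$, define $\rho(\boldsymbol x)$ and $f(\boldsymbol x)$ by

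$$\rho=\sum_kx_ke^{-b_k\rho},\qquad f=\Big(1+\sum_kb_kx_ke^{-b_k\rho}\Big)^{-1}. \tag{3}$$

The first equation has a unique root. By the implicit function theorem, $\rho$ and $f$ are analytic near each point of $\mathbb R^m_+$, and $\partial\rho/\partial x_k=e^{-b_k\rho}f$.

Let $x_k(\boldsymbol c)=G^k(\boldsymbol Y^k(\boldsymbol c))/(e\,b_k)$. Theorem C.1 of Zhang et al. (2018) states that the optimal profit and prices in a separable model are

$$\Pi(\boldsymbol c)=\rho(\boldsymbol x(\boldsymbol c)),\qquad p_i^*(\boldsymbol c)=c_i+\frac1{\beta_i}+\Pi(\boldsymbol c). \tag{4}$$

Substituting into (2) and using homogeneity gives

$$\Theta_0(\boldsymbol p^*(\boldsymbol c))=f(\boldsymbol x(\boldsymbol c)),\qquad \Theta_i(\boldsymbol p^*(\boldsymbol c))=-\frac{\partial\Pi(\boldsymbol c)}{\partial c_i}. \tag{5}$$

We withdraw product $i$ by setting $p_i=c_i=\infty$. Choice probabilities and revenues are continuous at infinite prices, and the markups in (4) remain bounded as costs grow. Thus (4), and (1) when it holds, extend to $\boldsymbol c\in[0,\infty]^n$.

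Every random vector $\boldsymbol\Phi$ satisfies

$$\mathbb E\Big[\max_i(\Phi_i-c_i)^+\Big]=\int_0^\infty\big(1-\Pr\{\boldsymbol\Phi\le\boldsymbol c+s\boldsymbol 1\}\big)\,ds. \tag{6}$$

This leaves only one candidate for the law of the virtual valuations.

**Lemma 2.1 (Distribution of Virtual Valuations)** *In a separable model, a random vector $\boldsymbol\Phi\in\mathbb R^n_+$ satisfies (1) if and only if $\Pr\{\boldsymbol\Phi\le\boldsymbol c\}=f(\boldsymbol x(\boldsymbol c))$ for all $\boldsymbol c\in\mathbb R^n_+$.*

*Proof:* Since $\Pi(\boldsymbol c+s\boldsymbol 1)\to0$ as $s\to\infty$, equation (5) gives $\Pi(\boldsymbol c)=\int_0^\infty(1-f(\boldsymbol x(\boldsymbol c+s\boldsymbol 1)))\,ds$. Comparing with (6) proves sufficiency. For necessity, take the right derivative of both sides of (1) in the direction $\boldsymbol 1$. □

## 3. Unconstrained Pricing

### 3.1 A Common Price Sensitivity

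Let $W$ be the Lambert-W function, so that $W(y)e^{W(y)}=y$. With a common sensitivity $\beta$, equation (4) becomes $\Pi(\boldsymbol c)=W(G(\boldsymbol Y(\boldsymbol c))/e)/\beta$. Let $U$ be uniform on $(0,\pi)$ and independent of $\boldsymbol\epsilon$, and define the nonnegative random variable

$$\Lambda=1-U\cot U+\log\frac U{\sin U}.$$

**Theorem 3.1 (Explicit Virtual Valuations)** *Every GEV model with a common price sensitivity $\beta$ has the virtual valuations $\Phi_i=(v_i-\Lambda/\beta)^+$.*

*Proof:* Theorem 6.2 of Kalugin et al. (2011) states that, for $y>0$,

$$W(y)=\frac1\pi\int_0^\pi\log\Big(1+y\,\frac{\sin u}u\,e^{u\cot u}\Big)\,du.$$

Put $g=G(\boldsymbol Y(\boldsymbol c))$. The formula gives $W(g/e)=\mathbb E\log(1+ge^{-\Lambda})$. By (2) and homogeneity, for $\boldsymbol c\ge\boldsymbol 0$ and $s\ge0$,

$$\Pr\{\boldsymbol\Phi\le\boldsymbol c+s\boldsymbol 1\mid\Lambda\}=\frac1{1+ge^{-\Lambda-\beta s}}.$$

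By (6), the right side of (1) is therefore $\mathbb E\log(1+ge^{-\Lambda})/\beta=\Pi(\boldsymbol c)$. □

The theorem matches the seller's sales in distribution, and in general they cannot be matched customer by customer. Take a multinomial logit model with a common sensitivity and $n\ge2$, and let $\boldsymbol c'=\boldsymbol c+\boldsymbol e_1$. Then $p_2^*(\boldsymbol c')<p_2^*(\boldsymbol c)$ by (4). Since $\boldsymbol v$ has a positive density, a positive fraction of customers leave at $\boldsymbol p^*(\boldsymbol c)$ and buy at $\boldsymbol p^*(\boldsymbol c')$. In contrast, $\boldsymbol\Phi\le\boldsymbol c$ implies $\boldsymbol\Phi\le\boldsymbol c'$. So no coupling of $\boldsymbol v$ and $\boldsymbol\Phi$ makes their choices agree at all costs.

### 3.2 Different Price Sensitivities

With several blocks, $\Pi$ is given only implicitly, and virtual valuations may fail to exist. The next theorem is our main result. Order the blocks so that $r=b_1$ is the smallest sensitivity.

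**Theorem 3.2 (Sharp Condition for Existence)** *Fix positive numbers $b_1,\dots,b_m$ and $\gamma_1,\dots,\gamma_m$, and consider the condition*

$$1+\sum_{k=1}^m\Big(1-\frac r{b_k}\Big)\gamma_k\,e^{b_k\tau-1}\le r\tau\qquad\text{for some }\tau>0. \tag{7}$$

*(a) If (7) holds, then every separable model with these block sensitivities and attractions has virtual valuations.*

*(b) If (7) fails, then there is an integer $M$ such that no separable model with these block sensitivities and attractions has virtual valuations when $G^1(\boldsymbol Y^1)=\sum_{i\in N^1}Y_i$ and $|N^1|\ge M$.*

The proof uses the function

$$H_{\boldsymbol x}(\tau)=1-r\tau+\sum_k(b_k-r)\,x_k\,e^{b_k\tau}.$$

With $\bar{\boldsymbol x}=\boldsymbol x(\boldsymbol 0)$, condition (7) says that $H_{\bar{\boldsymbol x}}$ is nonpositive somewhere. The two equations in (3) give

$$1/f(\boldsymbol x)=H_{\boldsymbol x}(-\rho(\boldsymbol x)). \tag{8}$$

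The following lemma shows that one real zero of $H_{\boldsymbol x}$ fixes the signs of all derivatives of $f$ at $\boldsymbol x$. Call a power series *positive* if all of its coefficients are nonnegative.

**Lemma 3.3 (Alternating Derivatives)** *Let $\boldsymbol x\in\mathbb R^m_+$, and suppose that $H_{\boldsymbol x}(\tau)\le0$ for some $\tau>0$. Then the Taylor series of $\boldsymbol u\mapsto f(\boldsymbol x-\boldsymbol u)$ at $\boldsymbol 0$ is positive.*

*Proof:* Put $\rho_0=\rho(\boldsymbol x)\ge0$ and

$$h(\sigma)=H_{\boldsymbol x}(\sigma-\rho_0)=\sum_{j\ge0}h_j\sigma^j.$$

First, we show that $1/h$ has a positive series. The function $h$ is entire, with $h_0>0$ and $h_j\ge0$ for $j\ge2$. By assumption, it has a zero $\sigma_0>0$. Write $h(\sigma)=(1-\sigma/\sigma_0)\sum_jd_j\sigma^j$. Then $d_0=h_0>0$, and for $j\ge1$,

$$d_j\sigma_0^j=\sum_{i\le j}h_i\sigma_0^i=-\sum_{i>j}h_i\sigma_0^i\le0.$$

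Each of the two factors of $h$ thus has a strictly positive constant term and no other strictly positive coefficient. The geometric series shows that both reciprocals are positive, and so is their product $1/h$.

Second, we pass from $1/h$ to $f$. Define

$$s(\boldsymbol u)=\rho_0-\rho(\boldsymbol x-\boldsymbol u),\qquad P(\boldsymbol u,\sigma)=\sum_k(b_k-r)\,u_k\,e^{b_k(\sigma-\rho_0)}.$$

The series $P$ is positive and has no constant term. Hence

$$\Xi(\boldsymbol u,\sigma)=\frac1{h(\sigma)-P(\boldsymbol u,\sigma)}=\sum_{j\ge0}\frac{P(\boldsymbol u,\sigma)^j}{h(\sigma)^{j+1}}$$

is positive. By (8) and the formula for $\partial\rho/\partial x_k$,

$$f(\boldsymbol x-\boldsymbol u)=\Xi(\boldsymbol u,s(\boldsymbol u)),\qquad \frac{\partial s}{\partial u_k}=e^{b_k(s(\boldsymbol u)-\rho_0)}\,\Xi(\boldsymbol u,s(\boldsymbol u)).$$

We have $s(\boldsymbol 0)=0$. Suppose that the coefficients of $s$ are nonnegative through total degree $d$. Then the same holds for the right side of the second equation, for every $k$. So the coefficients of $s$ are nonnegative through degree $d+1$. By induction $s$ is positive, and the first equation completes the proof. □

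*Proof of Theorem 3.2:* For part (a), let $F(\boldsymbol c)=f(\boldsymbol x(\boldsymbol c))$ on $\mathbb R^n_+$, and let $F=0$ elsewhere. By Lemma 2.1, it suffices to show that $F$ is a distribution function.

For $\boldsymbol c\ge\boldsymbol 0$ we have $\boldsymbol x(\boldsymbol c)\le\bar{\boldsymbol x}$, so $H_{\boldsymbol x(\boldsymbol c)}\le H_{\bar{\boldsymbol x}}$. By Lemma 3.3, every derivative of $f$ of order $j$ at $\boldsymbol x(\boldsymbol c)$ is zero or has sign $(-1)^j$. For nonempty $B\subseteq N^k$, the sign conditions on $G^k$ give

$$\partial_Bx_k(\boldsymbol c)=\frac1{e\,b_k}\Big(\prod_{i\in B}\big(-b_kY_i(c_i)\big)\Big)(\partial_BG^k)(\boldsymbol Y^k(\boldsymbol c))\le0.$$

Fix a nonempty $S\subseteq N$. By the chain rule, $\partial_SF$ is a sum over the partitions of $S$ into sets $B_1,\dots,B_j$, with each $B_\ell$ contained in a single block $N^{k_\ell}$. The term of such a partition is

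$$\frac{\partial^jf}{\partial x_{k_1}\cdots\partial x_{k_j}}\ \prod_{\ell=1}^j\partial_{B_\ell}x_{k_\ell}\ \ge\ 0.$$

Thus $\partial_SF\ge0$ on $\mathbb R^n_+$.

Now consider the increment of $F$ over a box $\prod_i(a_i,a_i']$. It is zero if some $a_i'<0$. Otherwise, let $S=\{i:a_i\ge0\}$. The increment is the integral of $\partial_SF$ over the sides in $S$, with the other coordinates fixed at $a_i'$, and it is $F(\boldsymbol a')$ if $S$ is empty. In all cases it is nonnegative. Also, $F$ is right-continuous, vanishes when a coordinate is negative, and tends to one as all coordinates grow. So $F$ is a distribution function.

For part (b), suppose that (7) fails. Then $H=H_{\bar{\boldsymbol x}}$ is strictly positive on $\mathbb R$, which forces $b_k>r$ for some $k$. We claim that $\varphi(u)=f(\bar{\boldsymbol x}-u\boldsymbol e_1)$ has a negative Taylor coefficient at zero. Define

$$\psi(\tau)=e^{-r\tau}\Big(\tau+\sum_k\bar x_ke^{b_k\tau}\Big).$$

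Then $\psi'(\tau)=e^{-r\tau}H(\tau)>0$, and both $\psi$ and $H$ tend to infinity as $\tau\to\infty$. For $u$ near zero, (3) gives $\psi(-\rho(\bar{\boldsymbol x}-u\boldsymbol e_1))=u$. Since $H_{\boldsymbol x}$ does not depend on $x_1$, equation (8) yields

$$\varphi(u)=\frac1{H(\psi^{-1}(u))}.$$

The right side is analytic at every point of $[0,\infty)$ and tends to zero as $u\to\infty$.

Pringsheim's theorem states that a positive series with finite radius of convergence is singular at the positive real point of its circle of convergence (Flajolet and Sedgewick 2009, Theorem IV.6). If the series of $\varphi$ were positive, it would therefore converge everywhere and agree with the right side on $[0,\infty)$. It would also be at least $\varphi(0)>0$ there, which is a contradiction. This proves the claim.

Let $M$ be the index of a negative coefficient. It depends only on the block sensitivities and attractions. If $G^1$ is additive and $S\subseteq N^1$ has $M$ elements, then at $\boldsymbol c=\boldsymbol 0$,

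$$\partial_S\big[f(\boldsymbol x(\boldsymbol c))\big]=\varphi^{(M)}(0)\prod_{i\in S}\Big(-\frac{\partial x_1}{\partial c_i}\Big)<0.$$

The inequality persists at nearby interior points of $\mathbb R^n_+$. No distribution function has this property, so the result follows from Lemma 2.1. □

Condition (7) concerns all models with the given block data, and a particular model with few products may have virtual valuations without it. The next corollary makes the condition explicit and gives an obstruction that applies to every fixed separable $G$. Let $\kappa=\max_kb_k/r$ and $\gamma^+=\sum_{k:\,b_k>r}\gamma_k$.

**Corollary 3.4 (Explicit Conditions)**

*(a) Condition (7) holds if $(\kappa-1)e^\kappa\gamma^+\le1$. With exactly two distinct sensitivities, the two conditions are equivalent.*

*(b) A separable model with given $G$ and $\boldsymbol\beta$ has virtual valuations for every $\boldsymbol\alpha$ if and only if all sensitivities are equal.*

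*Proof:* Part (a) is immediate if $\kappa=1$, so let $\kappa>1$. For $\tau>0$, the expression $(1-r/b)e^{b\tau}$ increases in $b\ge r$. Writing $\sigma=r\tau$, we get

$$H_{\bar{\boldsymbol x}}(\tau)\le1-\sigma+(1-1/\kappa)\,\gamma^+e^{\kappa\sigma-1},$$

with equality when there are two distinct sensitivities. The right side is strictly positive for $\sigma\le0$, and its minimum over $\mathbb R$ is $1+\kappa^{-1}\log((\kappa-1)\gamma^+)$. Part (a) follows.

Sufficiency in part (b) is Theorem 3.1. For necessity, Lemma 2.1 requires $\partial f/\partial x_1\le0$ at $\bar{\boldsymbol x}$. By (8), this means

$$\sum_k(b_k-r)\,b_k\,\bar x_ke^{-b_k\rho(\bar{\boldsymbol x})}\le r.$$

If $b_k>r$, raise the values $\alpha_i$ in block $k$ so that $\bar x_k\to\infty$. By (3), both $\rho$ and $\bar x_ke^{-b_k\rho}$ tend to infinity, and the inequality fails. □

The next proposition measures how far a separable model can be from having virtual valuations. Its proof is in Appendix A.

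**Proposition 3.5 (A Tight Factor of Two)** *In every separable model, the vector with entries $\Psi_i=(v_i-1/\beta_i)^+$ satisfies*

$$\Pi(\boldsymbol c)\le\mathbb E\Big[\max_i(\Psi_i-c_i)^+\Big]\le2\,\Pi(\boldsymbol c)\qquad\forall\,\boldsymbol c\in\mathbb R^n_+.$$

*For every $L<2$, there is a multinomial logit model in which no random vector satisfies these inequalities with $L$ in place of $2$.*

Separability matters for Theorem 3.2. Appendix B shows that two products in one nest can fail to have virtual valuations with any two distinct sensitivities and arbitrarily small attractions.

## 4. Constrained Pricing

Throughout this section, every model is separable and has virtual valuations. This covers all GEV models with a common sensitivity and all separable models that satisfy (7).

### 4.1 Constraints on Expected Sales

For sales limits $\boldsymbol q\in\mathbb R^n_+$, consider

$$\bar R(\boldsymbol q)=\max_{\boldsymbol p}\Big\{\sum_{i\in N}p_i\,\Theta_i(\boldsymbol p)\ :\ \Theta_i(\boldsymbol p)\le q_i\ \ \forall\,i\in N\Big\}, \tag{9}$$

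where products may be withdrawn. Zhang et al. (2018) show how to solve this problem as a convex program in the market shares. A *selection rule* observes $\boldsymbol\Phi$ and picks $I\in N\cup\{0\}$, possibly at random. We put $\Phi_0=0$.

**Theorem 4.1 (Pricing as Selection)** *For a separable model with virtual valuations and any $\boldsymbol q\in\mathbb R^n_+$,*

$$\bar R(\boldsymbol q)=\inf_{\boldsymbol c\in\mathbb R^n_+}\big\{\Pi(\boldsymbol c)+\boldsymbol q^\top\boldsymbol c\big\}=\sup\big\{\mathbb E\,\Phi_I\ :\ \Pr\{I=i\}\le q_i\ \ \forall\,i\in N\big\}.$$

*Proof:* For $\boldsymbol c\ge\boldsymbol 0$, every feasible price vector earns at most $\Pi(\boldsymbol c)+\boldsymbol q^\top\boldsymbol c$, by the definition of $\Pi$. By (1), so does every feasible selection rule.

Suppose first that all $q_i>0$. The infimum is then attained at some $\bar{\boldsymbol c}$. By (5), the first order conditions say that $\Theta_i(\boldsymbol p^*(\bar{\boldsymbol c}))\le q_i$, with equality when $\bar c_i>0$. So $\boldsymbol p^*(\bar{\boldsymbol c})$ is feasible and earns $\Pi(\bar{\boldsymbol c})+\boldsymbol q^\top\bar{\boldsymbol c}$.

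Let $I=i$ when $\Phi_i-\bar c_i$ is strictly positive and strictly larger than every other $\Phi_j-\bar c_j$, and let $I=0$ if there is no such $i$. The right derivative of (1) in $c_i$ gives $\Pr\{I=i\}=\Theta_i(\boldsymbol p^*(\bar{\boldsymbol c}))$. By Lemma 2.1, these probabilities sum to $1-\Pr\{\boldsymbol\Phi\le\bar{\boldsymbol c}\}$, so ties at a strictly positive maximum have probability zero. Thus this rule is feasible and also earns $\Pi(\bar{\boldsymbol c})+\boldsymbol q^\top\bar{\boldsymbol c}$.

For general $\boldsymbol q$, apply this argument to $\boldsymbol q+\delta\boldsymbol 1$ and let $\delta\downarrow0$. A subsequence of the price vectors converges in $[0,\infty]^n$. Its limit is feasible for $\boldsymbol q$ and earns at least the infimum. The selection rules can be made feasible for $\boldsymbol q$ by canceling the selection on an event of probability at most $n\delta$. The loss tends to zero because $\max_i\Phi_i$ is integrable. □

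### 4.2 Hard Inventory Constraints

There are now $T$ periods. In period $t$, a customer arrives with probability $\lambda_t$ and chooses according to a model with profit function $\Pi_t$ and virtual valuations $\boldsymbol\Phi_t$. The models may differ across periods, and the periods are independent. The vector $\boldsymbol z$ of cumulative sales must satisfy $\mathbf A\boldsymbol z\le\boldsymbol C$, where the consumption matrix $\mathbf A$ and the capacities $\boldsymbol C$ are nonnegative. A product whose sale would violate this constraint is withdrawn.

Let $V^*$ be the optimal expected revenue from dynamic pricing. Let $V^{\rm fluid}$ be the optimal revenue when one price vector is fixed in advance for each period and the constraints are imposed only in expectation.

In the associated *allocation problem*, an arriving customer reveals $\boldsymbol\Phi_t$. A planner may assign one product $i$ and collect $\Phi_{ti}$, subject to the same constraints. Let $J^{\rm on}$ be the optimal expected value of an online planner. Let $J^{\rm off}$ be that of a planner who sees all arrivals and values in advance.

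**Theorem 4.2 (Dynamic Pricing as Online Allocation)** *If the model in every period is separable and has virtual valuations, then the pricing problem and the online allocation problem have the same value function in every period and state. Moreover,*

$$V^*=J^{\rm on}\le J^{\rm off}\le V^{\rm fluid}.$$

*Proof:* For a function $J$ of the sales vector, let $\Delta_iJ(\boldsymbol z)=J(\boldsymbol z)-J(\boldsymbol z+\boldsymbol e_i)$ if $\boldsymbol z+\boldsymbol e_i$ is feasible, and let $\Delta_iJ(\boldsymbol z)=\infty$ otherwise. The two value functions vanish in period $T+1$ and satisfy

$$\begin{aligned}V_t(\boldsymbol z)&=V_{t+1}(\boldsymbol z)+\lambda_t\,\Pi_t(\Delta V_{t+1}(\boldsymbol z)),\\ J_t(\boldsymbol z)&=J_{t+1}(\boldsymbol z)+\lambda_t\,\mathbb E\Big[\max_i\big(\Phi_{ti}-\Delta_iJ_{t+1}(\boldsymbol z)\big)^+\Big].\end{aligned} \tag{10}$$

An allocation policy that is feasible from $\boldsymbol z+\boldsymbol e_i$ is feasible from $\boldsymbol z$, so $\Delta J_{t+1}\ge\boldsymbol 0$. Hence (1) applies, and backward induction gives $V_t=J_t$.

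Clearly $J^{\rm on}\le J^{\rm off}$. For the last inequality, let $q_{ti}$ be the probability that the offline planner assigns product $i$ in period $t$, given an arrival. Then $\sum_t\lambda_t\mathbf A\boldsymbol q_t\le\boldsymbol C$. The planner's decision in period $t$ is a randomized selection rule, so Theorem 4.1 gives $J^{\rm off}\le\sum_t\lambda_t\bar R_t(\boldsymbol q_t)$. The prices that attain the values $\bar R_t(\boldsymbol q_t)$ are feasible for the fluid problem. □

### 4.3 An Approximation Guarantee

Suppose that each product has its own integer inventory $C_i\ge1$, so $\mathbf A$ is the identity. After making $\min\{C_i,T\}$ copies of product $i$, the allocation problem is *online Bayesian matching*. Each online node reveals a vector of edge weights, drawn independently from a known distribution, and may be matched at once to a free offline node.

An algorithm is *$a$-approximate* if its expected weight is at least $a$ times that of the optimal online policy. For distributions with explicitly listed finite supports, Braverman et al. (2025, Theorems 1.1 and G.6) give a polynomial-time algorithm with $a=0.678$.

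**Theorem 4.3 (Transfer of Guarantees)** *Assume product-level inventories and, in each period, a GEV model with a common sensitivity whose noise $\boldsymbol\epsilon$ can be sampled. Let $\mathcal A$ be an $a$-approximate algorithm for online Bayesian matching with finite supports. For every $\eta\in(0,1)$, there is a randomized pricing policy with expected revenue at least $(a-\eta)V^*$.*

*The policy solves one instance of (9) per period. Its number of samples, the size of the instance it gives to $\mathcal A$, and its number of calls to $\mathcal A$ are polynomial in $n$, $T$ and $1/\eta$.*

The seller never observes virtual valuations, so the policy runs $\mathcal A$ on simulated ones and couples the simulation to the actual sales. We need the following lemma, which is proved in Appendix C.

**Lemma 4.4 (Finite Support)** *Consider a GEV model with a common sensitivity, and let $\delta\in(0,1)$. From $K=O(n/\delta^6)$ samples of $(\boldsymbol\epsilon,U)$, one can construct a distribution on at most $K+1$ points of $\mathbb R^n_+$ with the following property. If $\hat\Pi(\boldsymbol c)$ is the mean of $\max_i(\phi_i-c_i)^+$ when $\boldsymbol\phi$ has this distribution, then*

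$$\mathbb E\sup_{\boldsymbol c\ge\boldsymbol 0}|\hat\Pi(\boldsymbol c)-\Pi(\boldsymbol c)|\le4\delta\,\Pi(\boldsymbol 0).$$

*Proof of Theorem 4.3:* Apply the lemma in each period with $\delta=\eta/(8T)$, and put

$$\xi_t=\lambda_t\sup_{\boldsymbol c\ge\boldsymbol 0}|\hat\Pi_t(\boldsymbol c)-\Pi_t(\boldsymbol c)|.$$

Selling only in period $t$ shows that $\lambda_t\Pi_t(\boldsymbol 0)\le V^*$. Hence $\mathbb E\sum_t\xi_t\le\eta V^*/2$.

Condition on the samples. Form the matching instance in which the weights in period $t$ are drawn from the finite distribution with probability $\lambda_t$ and are zero otherwise. Its Bellman operator is monotone and commutes with adding constants. On the function $V_{t+1}$, it differs from the operator in (10) by at most $\xi_t$. By backward induction, the optimal online value of this instance is at least $V^*-\sum_t\xi_t$.

Draw the random bits of $\mathcal A$ in advance. In period $t$, the policy takes three steps.

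1. From the current state of $\mathcal A$, try each support point as the next input. This gives the probability $q_i$, under the finite distribution, that $\mathcal A$ assigns a copy of product $i$.
2. Post prices $\boldsymbol p$ that solve (9) for $\boldsymbol q$, and observe the sale, if any.
3. Draw the input of $\mathcal A$ for period $t$ with its prescribed law, coupled to the observed outcome so that $\mathcal A$ assigns product $i$ whenever $i$ was sold. Advance $\mathcal A$ on this input.

The coupling exists because product $i$ is sold with probability $\lambda_t\Theta_i(\boldsymbol p)\le\lambda_tq_i$. After a sale of $i$, draw the input conditionally on $\mathcal A$ assigning $i$. After no sale, draw it from the remaining probability mass.

Actual sales never exceed simulated assignments, and only products with $q_i>0$ are offered, so the policy is feasible. Given the past and the random bits, each input has its prescribed law. Therefore $\mathcal A$ collects at least $a(V^*-\sum_t\xi_t)$ in expectation.

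Given the past, the expected weight that $\mathcal A$ collects in period $t$ is at most $\lambda_t(\hat\Pi_t(\boldsymbol c)+\boldsymbol q^\top\boldsymbol c)$ for every $\boldsymbol c\ge\boldsymbol 0$. By Theorem 4.1, it is at most $\lambda_t\bar R_t(\boldsymbol q)+\xi_t$, while the policy earns $\lambda_t\bar R_t(\boldsymbol q)$. Summing over the periods and averaging over the samples, the expected revenue is at least

$$aV^*-2\,\mathbb E\sum_t\xi_t\ \ge\ (a-\eta)V^*.\qquad\square$$

## 5. Conclusions

Under any GEV model with a common price sensitivity, an optimizing seller responds to costs as a population of random utility maximizers responds to prices. Condition (7) identifies exactly the block sensitivities and attractions for which this remains true in all separable models. The representation allows bounds and algorithms for online allocation to be used in multi-product pricing.

Two questions remain open. We have no simple exact test for a fixed model with few products when (7) fails. We also have no efficient method for sampling the virtual valuations when the sensitivities differ, which is why Theorem 4.3 assumes a common sensitivity in each period.

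## Appendix A: Proof of Proposition 3.5

Fix $\boldsymbol c\ge\boldsymbol 0$. Put $z=\Pi(\boldsymbol c)$ and $\nu(s)=\sum_kb_kx_k(\boldsymbol c)e^{-b_ks}$. By (3) and (4), $\int_z^\infty\nu(s)\,ds=z$. By (2) and (6),

$$\mathbb E\Big[\max_i(\Psi_i-c_i)^+\Big]=\int_0^z\frac{\nu(s)}{1+\nu(s)}\,ds+\int_z^\infty\frac{\nu(s)}{1+\nu(s)}\,ds.$$

Each integral is at most $z$. Since $\nu$ decreases, the first is at least $z\nu(z)/(1+\nu(z))$ and the second is at least $z/(1+\nu(z))$. This proves both inequalities.

For tightness, fix $L<2$ and an integer $M$ with $2-1/M>L$. Take a multinomial logit model with $M+1$ products, each forming its own block. Product 1 has sensitivity $b$ and $\bar x_1=e^b$. Every other product has sensitivity $1/b$ and $\bar x_i=1$. Let $\Pi_S$ be the optimal profit at zero costs when only $S$ is offered. By (3), $\Pi_{\{1\}}=1$. As $b\to\infty$, we also have $\Pi_{\{1,i\}}\to1$ and $\liminf\Pi_N\ge M$.

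Suppose that some $\boldsymbol\Psi$ satisfies the inequalities with factor $L$, and let $g(S)=\mathbb E\max_{i\in S}\Psi_i^+$. Sending the costs outside $S$ to infinity gives $\Pi_S\le g(S)\le L\Pi_S$. The function $g$ is submodular, so

$$\Pi_N\le g(N)\le\sum_{i\ne1}g(\{1,i\})-(M-1)\,g(\{1\})\le ML\,\Pi_{\{1,2\}}-(M-1).$$

The right side tends to $ML-M+1<M$. This is a contradiction for large $b$. □

## Appendix B: A Model That Is Not Separable

Let $n=2$, $\beta_1<\beta_2$, and $G(\boldsymbol Y)=(Y_1^{1/\mu}+Y_2^{1/\mu})^\mu$ with $\mu\in(0,1)$. Offering product $i$ alone earns $z_i(c_i)=W(Y_i(c_i)/e)/\beta_i$. Choose any $\boldsymbol\alpha$ with $z_1(0)>z_2(0)$, which allows both $e^{\alpha_i}$ to be arbitrarily small. We show that there are no virtual valuations when $\mu$ is small enough.

Put $a_i(z)=Y_i(c_i)e^{-\beta_iz-1}/\beta_i$, the maximum of $(p_i-c_i-z)Y_i(p_i)$ over $p_i$. Since $G$ is convex and homogeneous,

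$$\sum_i(p_i-c_i-z)\,Y_i(p_i)\,\partial_iG(\boldsymbol Y(\boldsymbol p))\le G(\boldsymbol a(z))\le2^\mu\max_ia_i(z).$$

By Euler's identity, the profit at $\boldsymbol p$ is at most $z$ if the left side is at most $z$. Hence $\Pi(\boldsymbol c)$ lies between $\max_iz_i(c_i)$ and the root of $z=2^\mu\max_ia_i(z)$. It follows that $\Pi(\boldsymbol c)\to\Pi_0(\boldsymbol c)=\max_iz_i(c_i)$ as $\mu\to0$.

Suppose that virtual valuations exist along a sequence $\mu\to0$. By (6), $\Pi(\boldsymbol c)-\Pi(\boldsymbol c+s\boldsymbol 1)$ is nonincreasing in $c_1$ for every $s>0$, and the same holds for $\Pi_0$. So the rate at which $\Pi_0$ decreases in the direction $\boldsymbol 1$ is nonincreasing in $c_1$. Where $z_i$ is the unique maximum, this rate is $\beta_iz_i/(1+\beta_iz_i)$. With $c_2=0$, the rate jumps upward as $c_1$ passes the point where $z_1(c_1)=z_2(0)$, because $\beta_2>\beta_1$. This is a contradiction. □

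## Appendix C: Proof of Lemma 4.4

Let $\gamma=G(\boldsymbol Y(\boldsymbol 0))$ and $\theta=\min\{1,\gamma/\delta\}$. Add $\log(1/\theta)$ to every $\alpha_i$, so that the modified model has attraction $\gamma/\theta\ge\delta$. Use Theorem 3.1 to draw $K$ independent copies of its virtual valuations. Give each copy mass $\theta/K$, and give the zero vector mass $1-\theta$.

With $y=G(\boldsymbol Y(\boldsymbol c))/e$, the mean of $\hat\Pi(\boldsymbol c)$ is $\tilde\Pi(\boldsymbol c)=\theta W(y/\theta)/\beta$. If $\theta=1$, then $\tilde\Pi=\Pi$. Otherwise $y/\theta\le\delta$ for $\boldsymbol c\ge\boldsymbol 0$. The concavity of $W$ and the bounds $y/(1+y)\le W(y)\le y$ then give

$$(1-\delta)W(y)\le\theta W(y/\theta)\le W(y).$$

In both cases, $0\le\Pi-\tilde\Pi\le\delta\,\Pi(\boldsymbol 0)$ on $\mathbb R^n_+$.

Let $F$ and $\hat F$ be the true and empirical distribution functions of the sampled vectors, and put $D=\sup|\hat F-F|$. Lower orthants in $\mathbb R^n$ have VC dimension $n$, so $\mathbb ED\le C_0\sqrt{n/K}$ for an absolute constant $C_0$ (Vershynin 2018, Theorem 8.3.23). Define

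$$w=W\Big(\frac\gamma{\theta e}\Big)\ge\frac\delta4,\qquad s_0=\frac{w+\log(1/\delta)}\beta.$$

Then $\theta w/\beta=\tilde\Pi(\boldsymbol 0)\le\Pi(\boldsymbol 0)$, and

$$\int_{s_0}^\infty(1-F(s\boldsymbol 1))\,ds=\frac{W(w\delta)}\beta\le\frac{w\delta}\beta.$$

For $\boldsymbol c\ge\boldsymbol 0$, the quantity $|\hat F-F|(\boldsymbol c+s\boldsymbol 1)$ is at most $D$. It is also at most $(1-\hat F(s\boldsymbol 1))+(1-F(s\boldsymbol 1))$. Using the first bound below $s_0$ and the second above $s_0$ in (6), we obtain

$$\mathbb E\sup_{\boldsymbol c\ge\boldsymbol 0}|\hat\Pi-\tilde\Pi|\le\theta\Big(s_0\,\mathbb ED+\frac{2w\delta}\beta\Big)\le\Big(\frac{5\,\mathbb ED}{\delta^2}+2\delta\Big)\Pi(\boldsymbol 0).$$

For $K=\lceil25C_0^2n/\delta^6\rceil$, the right side is at most $3\delta\,\Pi(\boldsymbol 0)$. Adding the bound on $\Pi-\tilde\Pi$ proves the lemma. □
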